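\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\sets}{\mathcal{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\bQ}{\overline{\mathsf{Q}}}
\newcommand{\vhat}{\hat{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{A Short Existence Proof for Mean Field Equilibria\\ in a Resource Sharing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a game introduced by Yang, Iyer and Frazier, agents move among locations
whose resources turn on and off at random. The reward from an available
resource is positive for a lone agent, does not increase with the number of
agents present, and tends to zero as that number grows. Their main theorem
states that the infinite system has a mean field equilibrium in threshold
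strategies. We give a short, self-contained proof. The strategy, the value
function, the stationary distribution and the arrival rate are found together
from one fixed point in a product of intervals, by checking signs at the
endpoints. A maximum principle then shows that the strategy has thresholds. The
argument rests on Brouwer's theorem and compactness. It uses no stochastic
coupling, no ergodic theorem, and no continuity of the optimal value in the
strategy of the other agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit the game of Yang, Iyer and Frazier \cite{YIF16}, in which roaming
agents share local resources that fluctuate over time. A typical agent is a
driver who sees the demand and the number of rival drivers in her neighborhood,
and who must decide from time to time whether to try another one. When rewards
decrease to zero with crowding, the main theorem of that paper
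\cite[Theorem~4.2]{YIF16} asserts that there is a mean field equilibrium in
which agents leave once the crowd passes a resource-dependent threshold.

The known proof starts from a strategy and a payoff for switching. It solves in
turn for the stationary distribution, the arrival rate, the value function and
the best responses, and then finds a fixed point of the composite
correspondence. Most of the work goes into showing that the intermediate
solutions exist, are unique, vary continuously and obey uniform bounds.

We prove the same theorem without solving any intermediate problem. Each
unknown becomes a coordinate in an interval and is paired with one explicit
equilibrium condition. Three observations make this work.
\begin{enumerate}
\item If the law of the resource given the number of agents is taken as the
  unknown, then the law of the number of agents has a product form. The
  remaining balance equations have evident signs at the endpoints.
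\item After a shift by a constant, the value function can be sought between zero
  and an explicit sequence that tends to zero. This makes the thresholds finite.
\item The shifted value function is \emph{strictly} decreasing in the number of
  agents, whichever Markov strategy the others use. So the threshold form and
  the positivity of the switching payoff need not be built into the fixed point
  problem.
\end{enumerate}

\paragraph{Related Work}

The paper \cite{YIF16} outlines a proof by Kakutani's theorem and proves some of
its steps. The closest work to ours, and the only complete proof we know, is the
journal version \cite[Theorems~3.1 and~4.1]{YIF18}, which allows finitely many
resource levels. Its existence argument occupies Appendices~B--G of the arXiv
text. It establishes positive recurrence by coupling with $M/M/\infty$ queues,
continuity of the invariant distribution by Berge's theorem, and strict
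monotonicity of the mean occupancy in the arrival rate. It also needs uniform
bounds on the switching payoff, a compact set of strategies closed under best
responses, and continuity of the value function via weak convergence of
processes. The Fan--Glicksberg theorem then applies. We use none of these
results. From \cite{YIF16,YIF18} we take the range of the arrival rate, the use
of general Markov strategies, and the idea of reading thresholds off a monotone
value function.

General existence theorems for mean field games, such as \cite{DGG,LW}, treat an
individual who interacts with a population distribution. As \cite{YIF18} points
out, the present model differs because each location hosts a game among finitely
many agents.

Our tools are classical, and the contribution lies in how they are fitted to
this game. Lemma~\ref{lem:box} is a form of the Poincar\'e--Miranda theorem
\cite{Kulpa}, of which infinite-dimensional versions are known \cite{Schafer}.
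We prove it by the projection argument familiar from variational inequalities
\cite{KS}. Describing a stationary distribution by a marginal and conditional
laws is the aggregation method for Markov chains \cite{Stewart}. The proof of
Lemma~\ref{lem:strict} is a discrete case of doubling the variables \cite{CIL}.

\section{Model}
\label{sec:model}

We recall the model of \cite{YIF16}. There are on average $\beta>0$ agents per
location. The resource level $z\in\{0,1\}$ of a location changes to $1-z$ at
rate $\mu_z=\mu_{z,1-z}>0$. An agent's decision epochs form a Poisson process of
rate $\lambda>0$. At each epoch she collects $zf(n)$, where $n\ge1$ counts the
agents at her location, herself included. She then survives with probability
$\gamma\in[0,1)$, and otherwise a newcomer replaces her at a random location. A
survivor either stays or switches to a random location, with the aim of
maximizing her expected total reward.

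Throughout, we assume that
\begin{equation}\label{eq:f}
  f \text{ is non-increasing},\qquad f(1)>0,\qquad \lim_{n\to\infty}f(n)=0 .
\end{equation}
The condition $f(1)>0$, also used in \cite{YIF16}, excludes only $f\equiv0$. In
that case no equilibrium has the positive switching payoff required below.

\section{Limiting infinite system}
\label{sec:limiting}

The infinite system is described by one location, to which agents arrive at a
Poisson rate $\kappa>0$. Its state $(z,n)$ lies in
$\sets=\{0,1\}\times\{0,1,2,\dots\}$. Let $\sets_+$ be the set of states with
$n\ge1$.

\subsection{Location dynamics}

A \emph{Markov strategy} $s:\sets_+\to[0,1]$ gives the probability of staying in
each state. The \emph{threshold strategy} $(n_0,n_1)\in[0,\infty)^2$ is
$s(z,n)=\min\{1,(n_z-n)^+\}$. Under $s$, each agent leaves the location at rate
\[
  d(z,n)=\lambda\bigl(1-\gamma s(z,n)\bigr)\in[\lambda(1-\gamma),\lambda].
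\]
When everyone follows $s$, the rate matrix $\bQ$ of the location acts on a
distribution $\pi$ on $\sets$ by
\begin{equation}\label{eq:forward}
\begin{split}
  (\pi\bQ)(z,n)={}&\mu_{1-z}\pi(1-z,n)+\kappa\pi(z,n-1)+(n+1)d(z,n+1)\pi(z,n+1)\\
  &-\bigl(\mu_z+\kappa+nd(z,n)\bigr)\pi(z,n).
\end{split}
\end{equation}
An agent who remains at the location while the others follow $s$ sees a chain on
$\sets_+$ with generator
\begin{equation}\label{eq:backward}
\begin{split}
  (\sQ u)(z,n)={}&\mu_z[u(1-z,n)-u(z,n)]+\kappa[u(z,n+1)-u(z,n)]\\
  &+(n-1)d(z,n)[u(z,n-1)-u(z,n)].
\end{split}
\end{equation}
Here and below, terms with a zero coefficient are omitted, and probabilities at
$n=-1$ are zero.

\subsection{Agent's decision problem}

Switching ends the agent's problem with a payoff $C$. Write $V$ for her value at
an epoch and $\vhat$ for her value after she survives and stays. With
denominators cleared, the Bellman equation \cite[(2)]{YIF16} reads
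\begin{equation}\label{eq:bellman}
  V(z,n)=zf(n)+\gamma\max\{\vhat(z,n),C\},\qquad
  \lambda\vhat=\lambda V+\sQ\vhat .
\end{equation}
Given a bounded solution, any strategy that stays where $\vhat>C$ and switches
where $\vhat<C$ is optimal among all history-dependent strategies.
Appendix~\ref{ap:standard} recalls this standard verification.

We use the variables
\[
  w=\vhat-\gamma C,\qquad c=(1-\gamma)C,\qquad \varphi_c(t)=t-\gamma(t-c)^+ .
\]
The function $\varphi_c$ is increasing. Since $\vhat-C=w-c$ and $\sQ$
annihilates constants, \eqref{eq:bellman} is equivalent to
\begin{equation}\label{eq:w}
  \lambda\varphi_c(w(z,n))=\lambda zf(n)+(\sQ w)(z,n),\qquad (z,n)\in\sets_+ .
\end{equation}

\subsection{Mean field equilibrium}

In equilibrium, $s$ is a best response to itself, $\pi$ is stationary with mean
occupancy $\beta$, and $C=\sum_{\sets}\pi(z,n)\vhat(z,n+1)$. In our variables,
these conditions \cite[(3)--(6)]{YIF16} are
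\begin{gather}
  s=1\text{ where }w>c,\qquad s=0\text{ where }w<c,\label{eq:best}\\
  \pi\bQ=0,\label{eq:steady}\\
  \textstyle\sum_{\sets}n\pi(z,n)=\beta,\label{eq:density}\\
  c=\textstyle\sum_{\sets}\pi(z,n)w(z,n+1).\label{eq:switch}
\end{gather}

\begin{definition}[Mean Field Equilibrium]
A threshold strategy $s$, a rate $\kappa>0$, a distribution $\pi$ on $\sets$ and
a payoff $C=c/(1-\gamma)>0$ form a mean field equilibrium if
\eqref{eq:w}--\eqref{eq:switch} hold for a bounded function $w$.
\end{definition}

\section{Main results}
\label{sec:main}

Our first lemma is a strict counterpart of \cite[Lemma~4.1]{YIF16}. It is proved
in Appendix~\ref{ap:structure}.

\begin{lemma}\label{lem:strict}
Fix a Markov strategy, $\kappa>0$ and $c\ge0$. If $w\ge0$ solves \eqref{eq:w}
and $w(z,n)\to0$ as $n\to\infty$ for both $z$, then $w(z,n)$ is strictly
decreasing in $n$.
\end{lemma}

Strictness leaves at most one point of indifference at each resource level, and
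this forces the threshold form.

\begin{theorem}\label{thm:threshold}
Let $s$ be a Markov strategy, $\kappa>0$, and $\pi$ a distribution on $\sets$.
Suppose that \eqref{eq:w}, \eqref{eq:best} and \eqref{eq:switch} hold with a
function $w\ge0$ that tends to zero as $n\to\infty$. Then $c>0$ and $s$ is a
threshold strategy.
\end{theorem}

\begin{proof}
By \eqref{eq:switch}, $c\ge0$. By Lemma~\ref{lem:strict}, $w$ is strictly
decreasing in $n$ and hence positive, so in fact $c>0$. For each $z$ there is
therefore a least $k\ge1$ with $w(z,k)\le c$. By \eqref{eq:best}, $s(z,n)=1$ for
$n<k$ and $s(z,n)=0$ for $n>k$. This is the threshold $n_z=k+s(z,k)$.
\end{proof}

We can now state the existence theorem of Yang, Iyer and Frazier.

\begin{theorem}\label{thm:existence}
Let $\lambda,\beta,\mu_{0,1},\mu_{1,0}>0$ and $\gamma\in[0,1)$, and let $f$
satisfy \eqref{eq:f}. Then the infinite system has a mean field equilibrium.
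\end{theorem}

\section{Proof of existence}
\label{sec:proof}

We need two elementary lemmas, proved in Appendix~\ref{ap:compact}. The first
supplies the fixed point, and the second supplies the range of $w$.

\begin{lemma}\label{lem:box}
Let $\mathcal X=\prod_i[a_i,b_i]$ be a countable product of nonempty compact
intervals, and let each $g_i:\mathcal X\to\mathbb R$ be continuous in the
product topology. There is $x\in\mathcal X$ such that, for all $i$,
\[
  g_i(x)>0\ \Rightarrow\ x_i=b_i,\qquad g_i(x)<0\ \Rightarrow\ x_i=a_i .
\]
In particular, $g_i(x)=0$ for each $g_i$ that \emph{points inward}, meaning that
$g_i\ge0$ on the face $\{x_i=a_i\}$ and $g_i\le0$ on the face $\{x_i=b_i\}$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
The sequence $B$ defined recursively by
\begin{equation}\label{eq:B}
  (1-\gamma)B(n)=f(n)+(n-1)[B(n-1)-B(n)],\qquad n\ge1,
\end{equation}
is non-increasing and tends to zero.
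\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
We apply Lemma~\ref{lem:box} to the coordinates and functions in the following
table. The quantities $p$, $\pi$ and $c$ are defined just after it.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|l|l|}
\hline
\text{coordinate }x_i&\text{interval }[a_i,b_i]&\text{function }g_i\\
\hline
s(z,n),\ (z,n)\in\sets_+ & [0,1] & w(z,n)-c\\
w(z,n),\ (z,n)\in\sets_+ & [0,B(n)] &
   \lambda zf(n)+(\sQ w)(z,n)-\lambda\varphi_c(w(z,n))\\
\rho(n),\ n\ge0 & [0,1] & (\pi\bQ)(1,n)\\
\kappa & [\beta\lambda(1-\gamma),\beta\lambda] & \beta-\sum_n np(n)\\
\hline
\end{array}
\]
The coordinate $\rho(n)$ stands for the probability that $z=1$ given $n$ agents.
For $n\ge1$ put
\[
  \bar d(n)=(1-\rho(n))\,d(0,n)+\rho(n)\,d(1,n)\in[\lambda(1-\gamma),\lambda].
\]
Let $p$ be the distribution on $\{0,1,\dots\}$ proportional to the weights
$\prod_{k=1}^n\kappa/(k\bar d(k))$, so that
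\begin{equation}\label{eq:cut}
  \kappa p(n-1)=n\bar d(n)p(n).
\end{equation}
Set $\pi(1,n)=\rho(n)p(n)$ and $\pi(0,n)=(1-\rho(n))p(n)$, and define $c\ge0$ by
\eqref{eq:switch}.

The weight at $n=0$ is $1$, the $n$th weight is at most
$(\beta/(1-\gamma))^n/n!$, and $0\le w\le B(1)$. Hence the series for the
normalizing constant, for $\sum_n np(n)$ and for $c$ converge uniformly on
$\mathcal X$. It follows that every $g_i$ is continuous. We check that the
functions in the last three rows point inward.

\smallskip\noindent\emph{The value function.}
If $w(z,n)=0$, then $(\sQ w)(z,n)\ge0$ and $\varphi_c(0)=0$, so $g_i\ge0$. If
$w(z,n)=B(n)$, then the first two terms of \eqref{eq:backward} are nonpositive,
and the third is at most $\lambda(n-1)[B(n-1)-B(n)]$. Also
$\varphi_c(B(n))\ge(1-\gamma)B(n)$. So $g_i\le0$ by \eqref{eq:B}.

\smallskip\noindent\emph{The distribution.}
When \eqref{eq:forward} is summed over $z$, the resource terms cancel. By
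\eqref{eq:cut},
\begin{equation}\label{eq:sum}
  \sum_z(\pi\bQ)(z,n)
  =[\kappa p(n-1)-n\bar d(n)p(n)]-[\kappa p(n)-(n+1)\bar d(n+1)p(n+1)]=0 .
\end{equation}
Moreover, \eqref{eq:forward} is nonnegative at any state of probability zero.
Thus $\rho(n)=0$ gives $(\pi\bQ)(1,n)\ge0$, while $\rho(n)=1$ gives
$(\pi\bQ)(1,n)=-(\pi\bQ)(0,n)\le0$.

\smallskip\noindent\emph{The arrival rate.}
Summing \eqref{eq:cut} over $n\ge1$ gives $\kappa=\sum_n n\bar d(n)p(n)$, and so
\[
  \frac{\kappa}{\lambda}\le\sum_n np(n)\le\frac{\kappa}{\lambda(1-\gamma)} .
\]
The mean is thus at most $\beta$ when $\kappa=\beta\lambda(1-\gamma)$, and at
least $\beta$ when $\kappa=\beta\lambda$.

\smallskip
Take the point given by Lemma~\ref{lem:box}. The first row of the table yields
\eqref{eq:best}. The functions in the other rows vanish. Together with
\eqref{eq:sum}, this yields \eqref{eq:w}, \eqref{eq:steady} and
\eqref{eq:density}, while \eqref{eq:switch} holds by definition. Finally
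$0\le w(z,n)\le B(n)\to0$, so Theorem~\ref{thm:threshold} shows that $c>0$ and
that $s$ is a threshold strategy.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Existence of a threshold equilibrium in this game comes down to three sign
checks and a maximum principle. Appendix~\ref{ap:finite} lists the small changes
that cover the more general setting of \cite{YIF18}. The longer route does give
by-products that ours does not, such as uniqueness of the arrival rate for a
given strategy and an explicit lower bound on $C$. We make no claim about
uniqueness of the equilibrium or convergence of the finite systems.

\begin{appendices}

\section{Proofs}

\subsection{Structure of optimal strategies}
\label{ap:structure}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
For $1\le m\le n$ put $\Delta(z,m,n)=w(z,n)-w(z,m)$, and let
$\delta=\sup\Delta\in[0,\infty)$. Call $(z,m,n)$ \emph{extremal} if $m<n$ and
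$\Delta(z,m,n)=\delta$.

If the lemma fails, an extremal triple exists. For $\delta=0$, take any triple
with $m<n$ and $w(z,m)\le w(z,n)$. For $\delta>0$, the bound
$\Delta(z,m,n)\le w(z,n)\to0$ shows that only finitely many triples have
$\Delta>\delta/2$, so the supremum is attained.

At an extremal triple, subtract \eqref{eq:w} at $(z,m)$ from \eqref{eq:w} at
$(z,n)$:
\begin{align*}
  \lambda[\varphi_c(w(z,n))&-\varphi_c(w(z,m))]\\
  ={}&\lambda z[f(n)-f(m)]+\mu_z[\Delta(1-z,m,n)-\delta]\\
  &+\kappa[\Delta(z,m,n+1)-\delta]+(n-1)d(z,n)[\Delta(z,m,n-1)-\delta]\\
  &+\kappa[\Delta(z,m+1,n)-\delta]+(m-1)d(z,m)[\Delta(z,m-1,n)-\delta].
\end{align*}
The left side is nonnegative, since $\delta\ge0$ and $\varphi_c$ is increasing.
Each term on the right is nonpositive, so all of them vanish. Hence
$zf(n)=zf(m)$, and the triples $(1-z,m,n)$, $(z,m,n+1)$ and, if $m>1$,
$(z,m-1,n)$ are also extremal. By repeating these moves, we find that $(1,1,k)$
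is extremal for every $k\ge n$. Then $f(k)=f(1)$ for all such $k$, which
contradicts \eqref{eq:f}.
\end{proof}

\subsection{The compact set and its fixed point}
\label{ap:compact}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $T_i(x)$ be the point of $[a_i,b_i]$ nearest to $x_i+g_i(x)$. Any finitely
many of the closed sets $\{x:T_i(x)=x_i\}$ have a common point: freeze the other
coordinates and apply Brouwer's theorem, by which a continuous self-map of a
nonempty compact convex set in $\mathbb R^k$ has a fixed point. Since
$\mathcal X$ is compact, all of these sets have a common point $x$. The
equalities $T_i(x)=x_i$ give the stated implications.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We have $B(1)=f(1)/(1-\gamma)$. For $n\ge2$, $B(n)$ is the weighted average of
$f(n)/(1-\gamma)$ and $B(n-1)$, with weights proportional to $1-\gamma$ and
$n-1$. As $f$ is non-increasing, induction gives
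$B(n-1)\ge B(n)\ge f(n)/(1-\gamma)\ge0$. Let $L=\lim B(n)$. By \eqref{eq:B},
$(n-1)[B(n-1)-B(n)]\to(1-\gamma)L$. The differences $B(n-1)-B(n)$ are summable
and the harmonic series diverges, so $L=0$.
\end{proof}

\subsection{Verification of the Bellman equation}
\label{ap:standard}

Let $(V,\vhat)$ be a bounded solution of \eqref{eq:bellman}. Follow $\vhat$
along the successive jumps of the location, and stop with the value $V$ at the
agent's next epoch. The second equation in \eqref{eq:bellman} says that this
bounded sequence is a martingale. It stops after finitely many steps almost
surely, because arrivals and resource changes have bounded rates and each
departure removes an agent. Hence $\vhat$ is the expectation of $V$ at the next
epoch.

Now treat survival as discounting and fix any strategy. Let $M_\ell$ be the
discounted payoff from epochs $0,\dots,\ell-1$, including any switching payoff,
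plus $\gamma^\ell V$ at epoch $\ell$ if the agent has not yet switched. By the
first equation in \eqref{eq:bellman}, $M_\ell$ is a bounded supermartingale. It
is a martingale if she always takes a maximizing action. It starts at $V$ and
converges to her total payoff. So $V$ is the optimal value, and every strategy
that takes maximizing actions attains it.

\subsection{More resource levels}
\label{ap:finite}

This subsection is not needed for Theorem~\ref{thm:existence}. Let the resource
be an irreducible chain on a finite set. Replace $zf(n)$ by a reward
$F(z,n)\ge0$ that tends to zero as $n\to\infty$ and is not identically zero.
Define $B$ from $f(n)=\max_z\sup_{k\ge n}F(z,k)$.

Let $\rho(n)$ range over the probability vectors on the resource levels, and use
it as before to define $\bar d$, $p$ and $\pi$. Pair it with the vector
$g=((\pi\bQ)(z,n))_z$, whose entries sum to zero as in \eqref{eq:sum}. In the
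proof of Lemma~\ref{lem:box}, project $\rho(n)+g$ to the nearest point of the
simplex. At the fixed point, $\rho(n)$ maximizes the inner product with $g$ over
the simplex. On the support of $\rho(n)$, the entries of $g$ therefore equal
$\max g\ge0$. Off the support they are nonnegative because $\pi(z,n)=0$. Thus
$g=0$. The other sign checks are unchanged, and
\eqref{eq:w}--\eqref{eq:switch} follow.

By \eqref{eq:w}, a zero of $w$ would spread to every state and force
$F\equiv0$. Hence $c>0$, and $s(z,n)=0$ for large $n$. This recovers
\cite[Theorem~3.1]{YIF18}. If $F$ is also non-increasing in $n$, then
Lemma~\ref{lem:strict} holds with the same proof, since extremal triples would
spread to every resource level and force $F(z,1)=0$ for all $z$. So $s$ is a
threshold strategy, which recovers \cite[Theorem~4.1]{YIF18}.

\end{appendices}

\end{document}
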